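# A Universal Sampling Theorem for Rapidly Mixing Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Boltzmann machines are attracting renewed attention as a model for probabilistic hardware. A commonly cited obstacle is the mixing–expressivity tradeoff: a machine rich enough to describe complex, multimodal data is expected to be prohibitively slow to sample. We show that this obstacle is not inherent in the model. Any distribution on $n$ bits generated by a circuit of size $s$ is within $\epsilon$ of the visible marginal of a Boltzmann machine with $O(s)$ units whose Gibbs sampler has relaxation time $O(n/\epsilon+s^2)$ and mixes in polynomial time from every initial state. The term $n/\epsilon$ is optimal for every distribution with well-separated modes. Polynomial mixing can also be obtained with two hidden layers, bounded degree and logarithmic weights. The proof uses geometrically graded couplings to make a symmetric network respect the order of a feedforward computation, while leaving it free to undo that computation.

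## 1. Introduction

A Boltzmann machine defines a probability distribution through symmetric interactions between binary units (Ackley et al., 1985; Salakhutdinov and Hinton, 2009). Samples are produced by Gibbs sampling, in which each unit repeatedly redraws its state given those of its neighbors. This operation is local and can be carried out by noisy physical devices, which has made Boltzmann machines a candidate for energy-efficient generative modeling (Jelinčič et al., 2025).

The difficulty is the time needed to reach equilibrium. Realistic distributions have modes separated by regions of low probability, and a local sampler must cross these regions. This has long been regarded as a central problem for undirected models (Goodfellow et al., 2016, Section 17.5). Bengio et al. (2013) hypothesized that deep hidden representations alleviate it. Jelinčič et al. (2025) and Amico et al. (2026) argue instead for a *mixing–expressivity tradeoff*, in which better models have higher energy barriers and the mixing time grows exponentially with their height. This argument motivates replacing a single machine by an externally sequenced chain of machines. It leaves a basic question open: which distributions can a single Boltzmann machine represent, if it must have both polynomial size and polynomial mixing time?

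Existing theory treats the two requirements separately. With enough hidden units, Boltzmann machines approximate every distribution (Le Roux and Bengio, 2008; Montúfar, 2015). Machines of polynomial size are already very expressive (Gao and Duan, 2017; Reinhart and De les Coves, 2026), to the point that sampling from them is hard in general (Long and Servedio, 2010). Rapid mixing, in turn, has been proved under restrictions on the magnitudes or signs of the weights (Tosh, 2016; Feng et al., 2026). To our knowledge, no earlier result determines the expressive power of the machines that mix rapidly.

In this paper, we prove that they approximate exactly the distributions that polynomial-size circuits can approximately sample. Any efficient generator, such as an autoregressive or diffusion model run in finite precision, can therefore be replaced by one Boltzmann machine with fixed weights and no external schedule. We also determine the tradeoff that remains. For a distribution on $n$ bits with well-separated modes, the best relaxation time at small error $\epsilon$ is $\Theta(n/\epsilon)$, whether there are two modes or exponentially many.

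Our starting point is the method by which Scellier and Mishra (2023) make a resistor network imitate a ReLU network. They carry each signal on two units and scale the conductances of layer $\ell$ by $\gamma^\ell$, with $\gamma\ll1$, so that later layers cannot overrule earlier ones. We use the same grading to make a stochastic network repair any initial state in feedforward order. We also allow both copies of a signal to be off, in which case they exert no force on earlier units. The computation can then run backward and draw new random bits. The resulting motion is that of a Brownian computer (Bennett, 1982), and we analyze it like the walk on partial solutions of Sinclair and Jerrum (1989). To reach the optimal rate, we connect two such computations to the visible units by a form of simulated tempering (Marinari and Parisi, 1992).

Our results concern what Boltzmann machines can represent. They do not assert that a training algorithm will find these machines, and they are compatible with the slow mixing observed in trained models.

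## 2. Rapidly Mixing Boltzmann Machines

A Boltzmann machine has $N$ units with joint state $x\in\{0,1\}^N$, and an energy $E(x)$ that is a polynomial of degree at most two. The coefficients of $E$ are its weights and biases. Its equilibrium distribution is $\pi(x)\propto e^{-E(x)}$. We designate $n$ units as visible and write $\pi_{\rm vis}$ for their marginal. Distances $\|\cdot\|$ between distributions are in total variation.

The Gibbs sampler redraws each unit from its conditional distribution at the times of an independent Poisson process of rate one. One unit of time thus corresponds to one sweep. For states $x,x'$ that differ in one unit, define the conductance

$$g(x,x')=\frac{\pi(x)\pi(x')}{\pi(x)+\pi(x')}.$$

It lies between $\frac12\min(\pi(x),\pi(x'))$ and $\min(\pi(x),\pi(x'))$. The Dirichlet form is the sum over unordered pairs

$$\mathcal E(f)=\sum_{\{x,x'\}}g(x,x')\,\big(f(x)-f(x')\big)^2 .$$

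We use two measures of speed:

- The *relaxation time* $\tau$ is the least constant such that $\mathrm{Var}_\pi f\le\tau\,\mathcal E(f)$ for all $f$. It is the decay time of the slowest autocorrelation.
- The *mixing time* $t_{\rm mix}$ is the least time after which the sampler is within $1/4$ of $\pi$ from every initial state.

It is standard (Levin and Peres, 2017) that $t_{\rm mix}\ge\tau\log2$, and that the law $P_t(x,\cdot)$ at time $t$ from state $x$ satisfies

$$\|P_t(x,\cdot)-\pi\|\le\tfrac12\,\pi(x)^{-1/2}e^{-t/\tau}.\tag{1}$$

A *generator* of size $s$ is a sequence of $s$ nodes. Each node is either an independent fair coin or a Boolean gate applied to one or two earlier nodes, its parents. Among them, $n$ distinct nodes $o_1,\dots,o_n$ are the outputs. Throughout, $0<\epsilon\le1/8$, and implied constants are absolute.

**Theorem 1 (A universal sampling theorem).** *Let $P$ be the output distribution of a generator of size $s$ with $n$ outputs. There is a Boltzmann machine with $O(s)$ units such that $\|\pi_{\rm vis}-P\|\le\epsilon$ and*

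$$\tau=O\!\left(\frac n\epsilon+s^2\right),\qquad t_{\rm mix}=O\!\left(\Big(\frac n\epsilon+s^2\Big)\,s\log\frac s\epsilon\right).$$

The term $n/\epsilon$ cannot be improved, whatever the number of hidden units or the size of the weights. The following bound extends the two-unit example of Amico et al. (2026, Appendix L) by a standard test-function argument.

**Theorem 2 (The cost of separated modes).** *Let $P$ be supported on $A\cup B\subseteq\{0,1\}^n$, where $P(A),P(B)\ge1/4$ and the Hamming distance between $A$ and $B$ is $\Delta\ge2$. Every Boltzmann machine with $\|\pi_{\rm vis}-P\|\le\epsilon$ has*

$$\tau\ge\frac{\Delta^2}{64\,n\,\epsilon}.$$

When $\Delta=\Omega(n)$ and $\epsilon\le n/s^2$, the two theorems identify the optimal relaxation time as $\Theta(n/\epsilon)$. Theorem 1 also answers the question of the introduction.

**Corollary 3 (Expressive power of rapid mixing).** *For distributions $P_n$ on $\{0,1\}^n$, the following are equivalent, where "polynomial" means polynomial in $n$ and $1/\epsilon$.*

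1. *For all $n$ and $\epsilon$, $P_n$ is within $\epsilon$ of the output distribution of a generator of polynomial size.*
2. *For all $n$ and $\epsilon$, $P_n$ is within $\epsilon$ of the visible marginal of a Boltzmann machine with polynomially many units and polynomial mixing time.*

## 3. Universal Sampling Through Reversible Circuit Simulation

The proof of Theorem 1 has three steps. We first introduce *gated networks*, whose states obey hard feedforward constraints, and show that Boltzmann machines reproduce both their equilibrium and their speed (Lemma 1). We then express a generator as a gated network (Lemma 2). Finally, we join two copies of it to a common set of visible units (Theorem 4). The proofs are in Appendix A.

### 3.1. Gated Network

A gated network has ordered units $1,\dots,N$ and a quadratic *base energy* $E_0$. Each unit $j$ has a *deficit* $d_j(x)$, which is an affine function of $x_1,\dots,x_{j-1}$ with integer coefficients. Unit $j$ is *faulty* in state $x$ if $x_jd_j(x)\neq0$. A state with no faulty unit is *legal*. We require that

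$$d_j(x)\ge0\quad\text{whenever none of the units }1,\dots,j-1\text{ is faulty}.\tag{2}$$

Let $\pi_0$ be the distribution on legal states proportional to $e^{-E_0}$. Let $\tau_0$ be its relaxation time, defined as in Section 2 using only pairs of legal states.

We turn the gated network into a Boltzmann machine by setting

$$E(x)=E_0(x)+\lambda\sum_{j=1}^N\gamma^j\,x_j\,d_j(x).\tag{3}$$

**Lemma 1 (Approximation of a gated network by a Boltzmann machine).** *Let $D\ge1$ bound every $|d_j(x)|$, let $\gamma=1/(4D+1)$, and let $0<\delta\le1/2$. For all sufficiently large $\lambda$, the machine (3) satisfies*

$$\|\pi-\pi_0\|\le\delta,\qquad \tau\le4\tau_0+8N,\qquad t_{\rm mix}\le16N+\tau\log\frac6{\min\pi_0},$$

*where the minimum is over legal states.*

Two features of (3) matter. First, a fault can make later deficits negative, and removing it can create later faults. The factors $\gamma^j$ ensure that the earliest fault outweighs all such effects, so it can always be removed by a downhill move. Second, the added sum vanishes on every legal state. Increasing $\lambda$ therefore creates no barrier between adjacent legal states, and the bounds do not deteriorate as the weights grow.

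### 3.2. Reversible Generator

Each node $\ell$ of a generator has two or four *patterns*, listed in a fixed order. A coin has two patterns, with values $0$ and $1$. A pattern of a gate is an assignment $\sigma$ of bits $\sigma_r$ to its parents $r$, and its value is the output of the gate on $\sigma$.

We introduce one unit $y_{\ell,\sigma}$ per pattern, followed by a clock unit $c_\ell$, and we order these groups by $\ell$. For $b\in\{0,1\}$, the *rail* $Y_{\ell,b}$ is the sum of the pattern units of node $\ell$ that have value $b$. With $c_0=1$, the deficits are

$$
\begin{aligned}
d(y_{\ell,\sigma})&=(1-c_{\ell-1})+\sum_{r\text{ parent of }\ell}(1-Y_{r,\sigma_r})+\sum_{\sigma'<\sigma}y_{\ell,\sigma'},\\
d(c_\ell)&=1-Y_{\ell,0}-Y_{\ell,1}.
\end{aligned}\tag{4}
$$

Thus a pattern may be on only if the previous node is complete, its parents hold the required values, and no earlier pattern of the same node is on.

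The base energy is linear. Each active pattern unit of a coin multiplies $e^{-E_0}$ by $1/2$, and an active $c_s$ multiplies it by $2s$. We write $\mu$ for the resulting distribution on legal states. A legal state is *finished* if $c_s=1$.

**Lemma 2 (Equilibrium of the reversible generator).** *The deficits (4) satisfy (2). Under $\mu$, the state is finished with probability $1/2$, and given this event $(Y_{o_1,1},\dots,Y_{o_n,1})$ has distribution $P$. The relaxation time of $\mu$ is at most $16s^2$.*

### 3.3. Approximating a Generator at the Optimal Rate

A single reversible generator holds no valid sample while it is recomputing. We therefore take two copies, labeled $+$ and $-$, and let one hold a sample while the other recomputes.

Let $m=\lceil4\sqrt n\rceil$. After the two copies we place selector units $a_1^+,\dots,a_m^+,a_1^-,\dots,a_m^-$, then relay units $u^\pm_{i,b}$, and then display units $v_{i,b}$, for $1\le i\le n$ and $b\in\{0,1\}$. Their deficits are

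$$
\begin{gathered}
d(a_1^+)=1-c_s^+,\qquad d(a_1^-)=1-c_s^-+a_1^+,\qquad d(a_j^\pm)=1-a_{j-1}^\pm\quad(j\ge2),\\
d(u_{i,b}^\pm)=(1-a_1^\pm)+(1-Y^\pm_{o_i,b}),\qquad d(v_{i,b})=1-u^+_{i,b}-u^-_{i,b}.
\end{gathered}
$$

In the absence of earlier faults, $a_1^+$ and $a_1^-$ are not both on, so neither are $u^+_{i,b}$ and $u^-_{i,b}$. Hence (2) holds. The visible units are $v_{1,1},\dots,v_{n,1}$.

A legal state is described by three pieces of data.

1. A pair $x=(x^+,x^-)$ of legal states of the two copies.
2. A *level* $k=\sum_ja_j^+-\sum_ja_j^-\in\{-m,\dots,m\}$, written in unary. A positive level requires copy $+$ to be finished, and a negative level requires copy $-$ to be finished.
3. A vector $e\in\{0,1,2\}^n$. If $k>0$ and output $i$ of copy $+$ equals $b$, the active relay and display units of index $i$ form one of the sets $\emptyset$, $\{u^+_{i,b}\}$, $\{u^+_{i,b},v_{i,b}\}$, and $e_i$ is its size. Negative levels are symmetric. At level $0$ we have $e=0$.

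The level controls how strongly the selected sample is displayed. For $z\ge0$, let $q_z$ be the distribution on $\{0,1,2\}$ proportional to $(1,z,z^2)$. Choose $0=z_0<z_1<\dots<z_m=4n/\epsilon$ so as to divide the curve $z\mapsto\sqrt{q_z}\in\mathbb R^3$ into $m$ arcs of equal length. Put

$$Q_k=q_{z_{|k|}}^{\otimes n},\qquad \eta=\frac{\epsilon}{4m},\qquad \alpha_k=\begin{cases}1&\text{if }|k|=m,\\ \eta&\text{if }|k|<m,\end{cases}$$

and give a legal state the weight

$$w(x,k,e)=\mu(x^+)\,\mu(x^-)\,\alpha_k\,Q_k(e).\tag{5}$$

This weight comes from a quadratic base energy. Indeed, $\log w$ has the form $\log\mu(x^+)+\log\mu(x^-)+\varphi(k)+\psi(k)\sum_ie_i$. On legal states, $\log\mu$ and $\sum_ie_i$ are affine in the units, and every function of $k$ is affine in the selector units.

**Theorem 4 (Approximation of a generator by a gated network).** *The network above has $O(s)$ units, and its visible marginal is within $\epsilon/2$ of $P$. Moreover,*

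$$\tau_0=O(n/\epsilon+s^2),\qquad \log(1/\min\pi_0)=O\big(s\log(s/\epsilon)\big).$$

The first term has an electrical interpretation. Changing the displayed sample requires crossing $2m$ links in series, each with conductance of order $\epsilon/m$. Their total resistance is of order $m^2/\epsilon$, that is, $n/\epsilon$. Recomputation takes place while a valid sample is on display, so its cost is not divided by $\epsilon$.

## 4. Sparse Machines With Small Weights

The grading in (3) produces weights exponential in $s$, and each selector unit has many neighbors. Neither feature is needed for polynomial mixing.

Consider a deep Boltzmann machine with two hidden layers, in which every interaction joins the first hidden layer to one of the other two layers. Its usual sampler is *layerwise*. One round redraws the first hidden layer, and then redraws the visible and second hidden layers together. We measure its relaxation time on the reversible chain formed by these last two layers.

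**Theorem 5 (Universal sampling with sparse deep Boltzmann machines).** *Let $P$ be the output distribution of a generator of size $s$. There is a deep Boltzmann machine with two hidden layers, $O(s)$ units, degree $O(1)$, and weights and biases of magnitude $O(\log(s/\epsilon))$, such that $\|\pi_{\rm vis}-P\|\le\epsilon$. Its layerwise sampler has relaxation time $O(s^4/\epsilon)$ and mixing time $O(s^5\epsilon^{-1}\log(s/\epsilon))$, in rounds.*

The proof, in Appendix B, reduces the grading to two scales. The larger scale removes competing patterns. Once these are gone, all deficits are nonnegative and the remaining faults can be erased from the end of the computation.

Logarithmic weights are necessary at bounded degree. If weights and biases are bounded by $W\ge1$, each unit takes either value with conditional probability at least $e^{-O(W)}$. Two visible units that agree with probability $1-\epsilon$ therefore require $W=\Omega(\log(1/\epsilon))$.

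## 5. Discussion

We have shown that rapid mixing restricts a Boltzmann machine only to the distributions that can be efficiently sampled in the first place. Separated modes do slow the sampler, but the unavoidable cost is linear in $1/\epsilon$. At high accuracy, the optimal relaxation time for well-separated modes does not depend on the complexity of the generator.

These results have several limitations. First, the machines are built from a given generator, and we do not address how to learn them from data. Second, our bounds apply when all units are free. Training also involves sampling with the visible units clamped, which here amounts to inverting the generator and may be intractable. Third, optimality is established only for the term $n/\epsilon$ of the relaxation time. We do not claim it for the term $s^2$ or for the additional factor in the mixing time. Fourth, we do not know whether bounded degree and logarithmic weights allow the optimal rate.

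Graded couplings predate their use in resistor networks. They appear in the analysis of contrastive Hebbian learning by Xie and Seung (2003), and in simulations of threshold circuits by symmetric networks (see Šíma and Orponen, 2003). In those settings the network has to settle on one answer, whereas a sampler must also keep forgetting its answer. Our clock units are analogous to those of circuit Hamiltonians (Kitaev et al., 2002), and such Hamiltonians have been used to prove computational universality of quantum Gibbs samplers (Rouzé et al., 2025). Theorem 5 shows that, for classical sampling, the ordinary sampler of an ordinary deep Boltzmann machine is enough.

## A. Proofs

We begin with a standard path inequality. We then prove Lemmas 1 and 2 and Theorem 4, from which Theorem 1 follows. Theorem 2 and Corollary 3 come last.

Conductances are homogeneous of degree one in the measure. We may therefore define $\mathcal E$ from unnormalized weights $w$. The relaxation time is then at most $T$ if, for every $f$, some constant $\beta$ satisfies $\sum_xw(x)(f(x)-\beta)^2\le T\,\mathcal E(f)$.

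### A.1. An Inequality for Forests

**Lemma 3 (Path inequality).** *Arrange the states in a rooted forest of depth at most $L$, in which each non-root state $y$ differs from its parent $p(y)$ in one unit. Suppose that the descendants of each such $y$, including $y$, have total weight at most $K\min(w(y),w(p(y)))$. If $\rho(x)$ denotes the root above $x$, then*

$$\sum_xw(x)\big(f(x)-f(\rho(x))\big)^2\le2LK\,\mathcal E(f).$$

*For a single tree, the relaxation time is therefore at most $2LK$.*

*Proof.* By Cauchy–Schwarz, $(f(x)-f(\rho(x)))^2$ is at most $L$ times the sum of $(f(y)-f(p(y)))^2$ along the path from $x$ to its root. Multiply by $w(x)$ and sum over $x$. The term of $y$ receives $L$ times the weight of its descendants, which is at most $2LK\,g(y,p(y))$. ∎

### A.2. Proof of Lemma 1

Let $j(x)$ be the index of the first faulty unit, with $j(x)=N+1$ for legal states. Put $H(x)=\sum_j\gamma^jx_jd_j(x)$.

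If $x$ is illegal, condition (2) and integrality show that the first nonzero term of $H(x)$ is at least $\gamma^{j(x)}$. Since $D\gamma/(1-\gamma)=1/4$, summing the remaining terms gives $H(x)\ge\frac34\gamma^{j(x)}$. The same geometric sum gives $H(x')\le\frac14\gamma^{j(x')-1}$ for every state $x'$. Hence $j(x)<j(x')$ implies $H(x)-H(x')\ge\frac12\gamma^N$.

Let $\theta=\delta\,2^{-N-9}$, and take

$$\lambda\ge2\gamma^{-N}\big(\max E_0-\min E_0+\log(1/\theta)\big),$$

where the extrema are over all states. Then

$$j(x)<j(x')\quad\Longrightarrow\quad\pi(x)\le\theta\,\pi(x').\tag{6}$$

*Equilibrium.* The zero state is legal, so by (6) the illegal states have total probability at most $2^N\theta\le\delta$. Since $H$ vanishes on legal states, $\pi$ conditioned on legality is $\pi_0$. Thus $\|\pi-\pi_0\|\le\delta$.

*Relaxation time.* Define the parent of an illegal state $x$ by switching off unit $j(x)$. This strictly increases $j(x)$, so we obtain a forest of depth at most $N$ whose roots are the legal states. By (6), the descendants of any state $y$ have probability at most $(1+2^N\theta)\pi(y)\le2\pi(y)$, and a non-root state is less probable than its parent. Lemma 3 applies with $K=2$. With $\beta=\mathbb E_{\pi_0}f$,

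$$
\begin{aligned}
\sum_x\pi(x)(f(x)-\beta)^2&\le2\sum_x\pi(x)\big(f(\rho(x))-\beta\big)^2+2\sum_x\pi(x)\big(f(x)-f(\rho(x))\big)^2\\
&\le4\sum_{y\text{ legal}}\pi(y)(f(y)-\beta)^2+8N\,\mathcal E(f)\\
&\le(4\tau_0+8N)\,\mathcal E(f).
\end{aligned}
$$

*Mixing time.* An update chooses between two states. Call it *bad* if it chooses one whose index $j(\cdot)$ is strictly smaller than that of the other. By (6), each update is bad with conditional probability at most $\theta$. The probability of a bad update before time $16N$ is thus at most $16N^2\theta\le1/16$.

Without bad updates, $j(x)$ never decreases, and it increases whenever unit $j(x)$ is updated. The state is then legal once the sequence of updated units contains $1,2,\dots,N$ as a subsequence. This takes expected time $N$, and by Markov's inequality it takes longer than $16N$ with probability at most $1/16$.

From any initial state, the state at time $16N$ is therefore legal with probability at least $7/8$. A legal state has $\pi(x)\ge\frac12\min\pi_0$. By (1), a further time $\tau\log(6/\min\pi_0)$ brings the sampler from such a state to within $1/8$ of $\pi$. The total distance is at most $1/4$. ∎

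### A.3. Proof of Lemma 2

We show by induction along the units that a fault-free prefix contains at most one active pattern per node. If this holds before unit $j$, then the deficit of a clock unit is nonnegative, and so is every summand in the deficit of a pattern unit. This gives (2). If $j$ is an active pattern unit and is not faulty, all these summands vanish. In particular, no earlier pattern of its node is active, which continues the induction.

In a legal state, an active pattern of node $\ell$ requires $c_{\ell-1}=1$ and agrees with the values of its parents. An active $c_\ell$ requires an active pattern of node $\ell$. The legal states are therefore exactly those whose active units form an initial segment of a sequence

$$y_{1,\sigma^{(1)}},\,c_1,\,y_{2,\sigma^{(2)}},\,c_2,\,\dots,\,y_{s,\sigma^{(s)}},\,c_s$$

that describes a run of the generator. They form a tree of depth $2s$, in which the parent is obtained by switching off the last active unit.

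Before the factor $2s$ for $c_s$ is applied, each non-leaf has either one child of equal weight or two children of half its weight. Hence each of the depths $0,\dots,2s-1$ has total weight $1$, and depth $2s$ has total weight $2s$. All leaves have equal weight, and they correspond bijectively to the assignments of the coins. This proves the claims about $\mu$.

A non-leaf $y$ has descendants of total weight at most $4s\,w(y)$, and $w(y)\le w(p(y))$ unless it is the root. A leaf has weight $2s\,w(p(y))$. Lemma 3 with $L=2s$ and $K=4s$ gives the bound $16s^2$. ∎

### A.4. Proof of Theorem 4

There are at most $10s+2m+6n=O(s)$ units.

*Accuracy.* Under (5), the levels $\pm m$ have total weight $1$, and the other levels have total weight $m\eta=\epsilon/4$. Since $q_z(2)\ge1-1/z$, we have $Q_m(2,\dots,2)\ge1-\epsilon/4$. Thus, with probability at least $1-\epsilon/2$, we have $|k|=m$ and $e=(2,\dots,2)$. Given this event, the visible units equal the outputs of the selected copy, and by Lemma 2 they have distribution $P$.

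*Overlap of consecutive levels.* As $z$ increases, $q_z(0)$ decreases and $q_z(2)$ increases, while $q_z(1)$ increases up to $z=1$ and decreases afterward. The curve $\sqrt{q_z}$ therefore has length at most $4$, and each arc has length at most $n^{-1/2}$. The endpoints of an arc are unit vectors, so their inner product is at least $1-1/(2n)$. Consequently

$$\sum_e\sqrt{Q_k(e)Q_{k+1}(e)}\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12.$$

Put $\omega_k=\min(Q_k,Q_{k+1})$. By Cauchy–Schwarz the left side is at most $\big(2\sum_e\omega_k(e)\big)^{1/2}$, so

$$\sum_e\omega_k(e)\ge\frac18.\tag{7}$$

*Smallest probability.* The curve has length at least $1/2$, because $q_{z_m}(2)\ge3/4$. For $z\le1$, its part over $[0,z]$ has length at most

$$\big(1-\sqrt{q_z(0)}\big)+\sqrt{q_z(1)}+\sqrt{q_z(2)}\le4\sqrt z.$$

Hence $z_1\ge1/(64m^2)$. For $z>0$, every entry of $q_z$ is at least $\frac13\min(z^2,z^{-2})$. Also $\min\mu\ge2^{-s}/(4s)$, and the total weight is at most $2$. Substituting in (5) gives $\log(1/\min\pi_0)=O(s\log(s/\epsilon))$.

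*Relaxation time.* Fix $f$, and define $\mathcal E$ from the weights (5). Write $\mu(x)=\mu(x^+)\mu(x^-)$, and let $\mathcal F$ be the set of finished states of one copy. The levels allowed by $x$ form an interval $I(x)$ containing $0$. For $k\in I(x)$, let $\bar f_k(x)$ and $V_k(x)$ be the mean and variance of $f(x,k,e)$ under $e\sim Q_k$. We write $\lesssim$ for inequality up to an absolute constant, and set

$$M=(m/\eta+s^2)\,\mathcal E(f).$$

Since $m/\eta=O(n/\epsilon)$, it suffices to find $\beta$ with $\sum w\,(f-\beta)^2\lesssim M$.

**Step 1: within a level.** Changing one $e_i$ by $\pm1$ flips one unit. Root the path $0,1,2$ at its heavier end under $q_z$. Lemma 3 with $L=K=2$ bounds its relaxation time by $8$. Under a product measure, the variance is at most the sum of the expected one-coordinate variances (the Efron–Stein inequality). Therefore

$$\sum_x\sum_{k\in I(x)}\mu(x)\,\alpha_kV_k(x)\le8\,\mathcal E(f).\tag{8}$$

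**Step 2: between levels.** Let $k,k+1\in I(x)$ and $\omega_k(e)>0$. The states $(x,k,e)$ and $(x,k+1,e)$ differ in one selector unit. This includes the case where one level is $0$, since then $e=0$. Their conductance is at least $\frac12\mu(x)\,\eta\,\omega_k(e)$.

Split $\bar f_k-\bar f_{k+1}$ into three differences through $f(x,k,e)$ and $f(x,k+1,e)$. Square, and sum against $\omega_k$. By (7),

$$(\bar f_k-\bar f_{k+1})^2\le24\Big(V_k+V_{k+1}+\sum_e\omega_k(e)\big(f(x,k,e)-f(x,k+1,e)\big)^2\Big).$$

Multiply by $\eta\,\mu(x)$ and sum over $x$ and $k$. Using (8) and $\eta\le\alpha_k$, the resulting right side is $\lesssim\mathcal E(f)$. Let $\mathrm{osc}(x)=\max_{k,k'\in I(x)}|\bar f_k(x)-\bar f_{k'}(x)|$. Cauchy–Schwarz over at most $2m$ consecutive differences gives

$$\sum_x\mu(x)\,\mathrm{osc}(x)^2\lesssim\frac m\eta\,\mathcal E(f)\le M.\tag{9}$$

**Step 3: the idle copy.** For $x^+\in\mathcal F$, define $G^+(x^+)=\sum_{x^-}\mu(x^-)\bar f_m(x^+,x^-)$. At level $m$, with $x^+$ and $e$ fixed, copy $-$ can make all of its own legal moves, and its weights are proportional to $\mu$. Apply Lemma 2 for each $(x^+,e)$, and then Jensen's inequality in $e$. This gives

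$$\sum_{x:\,x^+\in\mathcal F}\mu(x)\big(\bar f_m(x)-G^+(x^+)\big)^2\le16s^2\,\mathcal E(f).\tag{10}$$

Define $G^-(x^-)$ symmetrically from level $-m$. It satisfies the corresponding inequality.

**Step 4: comparing the copies.** If both copies are finished, then

$$|G^+(x^+)-G^-(x^-)|\le|G^+(x^+)-\bar f_m(x)|+\mathrm{osc}(x)+|\bar f_{-m}(x)-G^-(x^-)|.$$

Draw $x^+$ and $x^-$ independently from $\mu(\cdot\mid\mathcal F)$. Since $\mu(\mathcal F)=1/2$, (9) and (10) give $\mathbb E(G^+-G^-)^2\lesssim M$. Set $\beta=\mathbb EG^-$. By independence,

$$\mathbb E(G^+-\beta)^2+\mathbb E(G^--\beta)^2=\mathbb E(G^+-G^-)^2\lesssim M.\tag{11}$$

**Step 5: summation.** We have

$$\sum w\,(f-\beta)^2=\sum_x\sum_{k\in I(x)}\mu(x)\,\alpha_k\Big(V_k(x)+\big(\bar f_k(x)-\beta\big)^2\Big).$$

The variance terms are bounded by (8). If $x^+\in\mathcal F$, then for every $k\in I(x)$,

$$|\bar f_k(x)-\beta|\le\mathrm{osc}(x)+|\bar f_m(x)-G^+(x^+)|+|G^+(x^+)-\beta|.$$

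Since $\sum_k\alpha_k\le3$, inequalities (9)–(11) show that these states contribute $\lesssim M$. The same holds for the states with $x^-\in\mathcal F$.

All remaining states have level $0$. Fix $x^-$, and put $\phi(x^+)=f(x,0,0)-\beta$. Average the inequality $(\mathbb E_\mu\phi)^2\le2\phi^2+2(\phi-\mathbb E_\mu\phi)^2$ over $\mathcal F$, and add $\mathrm{Var}_\mu\phi$ to both sides. We obtain

$$\mathbb E_\mu\phi^2\le4\,\mathbb E_\mu[1_{\mathcal F}\,\phi^2]+5\,\mathrm{Var}_\mu\phi.$$

Multiply by $\eta\,\mu(x^-)$ and sum over $x^-$. The left side becomes the whole contribution of level $0$. The first term on the right involves only states already treated, so it is $\lesssim M$. Copy $+$ moves freely at level $0$, so by Lemma 2 the second term is at most $80s^2\,\mathcal E(f)$. ∎

### A.5. Proof of Theorem 1

Apply Lemma 1 with $\delta=\epsilon/2$ to the network of Theorem 4. The resulting machine has $N=O(s)$ units, and its visible marginal is within $\epsilon/2+\epsilon/2$ of $P$. Its relaxation time is at most $4\tau_0+8N=O(n/\epsilon+s^2)$. The bound on $t_{\rm mix}$ follows from the bound on $\log(1/\min\pi_0)$. ∎

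### A.6. Proof of Theorem 2

Let $v$ be the visible state, and put $f=\min(1,\mathrm{dist}(v,A)/\Delta)$. Then $f=0$ on $A$ and $f=1$ on $B$, so

$$\mathrm{Var}_\pi f\ge\pi_{\rm vis}(A)\,\pi_{\rm vis}(B)\ge1/64.$$

A flip changes $f$ by at most $1/\Delta$. A flip that changes $f$ acts on a visible unit and, since $\Delta\ge2$, has an endpoint with $v\notin A\cup B$. Its conductance is at most the probability of that endpoint. Such states have total probability at most $\epsilon$, and each admits $n$ visible flips. Hence $\mathcal E(f)\le n\epsilon/\Delta^2$, and the claim follows. ∎

### A.7. Proof of Corollary 3

Theorem 1 shows that the first statement implies the second.

Conversely, run the sampler from the zero state for time $t=t_{\rm mix}\lceil\log_2(1/\epsilon)\rceil$. This brings it within $\epsilon$ of $\pi$. By Markov's inequality, the number of updates exceeds $T=\lceil Nt/\epsilon\rceil$ with probability at most $\epsilon$. A circuit of polynomial size can draw this number, truncated at $T$, and the sequence of updated units, with total error $\epsilon$.

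Let $K$ be the least power of two with $K\ge T/\epsilon$. To simulate one update, draw $r$ uniformly from $\{1,\dots,K\}$, and switch the unit on exactly when its conditional probability of being on is at least $(r-\frac12)/K$. The error is at most $1/K$. For each unit and each $r$, this test is a linear threshold function of at most $N$ bits. Every such function has integer weights of $O(N\log N)$ bits (Muroga et al., 1961), and hence a circuit of polynomial size.

The resulting generator has polynomial size, and its output distribution is within $5\epsilon$ of $P_n$. Rescaling $\epsilon$ completes the proof. ∎

## B. Proof of Theorem 5

By inserting identity gates, which increases $s$ by a constant factor, we may assume that each node is a parent of at most two nodes and that every output is an identity gate. We use one copy of the units of Section 3.2, so $3s\le N\le5s$. The visible units are the pattern units of value $1$ of the output nodes. Legal and finished states are defined as before.

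### B.1. A Machine With Two Scales

Let $\nu_\ell=Y_{\ell,0}+Y_{\ell,1}$, and let $d'_j$ be the deficit (4) with the sum over $\sigma'<\sigma$ removed. Define

$$U(x)=C_0\sum_\ell\binom{\nu_\ell}{2}+\sum_jx_j\,d'_j(x).$$

Each unit occurs in $O(1)$ monomials of the second sum, with bounded coefficients. We take $C_0$ to be an absolute integer constant that exceeds the largest change of that sum under one flip. Note that $U=0$ on legal states.

Put $\theta=\epsilon/(8N^3)$ and $R=4s/\epsilon$. Let $\chi(x)$ count the active pattern units of coins, and set

$$w_0(x)=2^{-\chi(x)}\theta^{U(x)},\qquad w(x)=R^{c_s}\,w_0(x).$$

Then $\pi\propto w$ is a Boltzmann machine with degree $O(1)$ and coefficients $O(\log(s/\epsilon))$.

We arrange all $2^N$ states in a tree rooted at $0$. The parent of $x\ne0$ is defined as follows.

1. If some $\nu_\ell\ge2$, switch off the first active pattern of the first such node. By the choice of $C_0$, this lowers $U$ by at least $1$.
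2. Otherwise, switch off the last active unit $j$. This lowers $U$ by $d'_j(x)$, which is a nonnegative integer because all $\nu_\ell\le1$.

The tree has depth at most $N$. Call a child *free* if it has the same value of $U$ as its parent.

A free child of $p$ has all $\nu_\ell\le1$. It arises by switching on a unit $j$ that comes after all active units of $p$ and has $d'_j=0$. There are two cases.

- If $j=c_\ell$, then the last active unit of $p$ is a pattern of node $\ell$.
- If $j=y_{\ell,\sigma}$, then the last active unit of $p$ is $c_{\ell-1}$, or else $p=0$ and $\ell=1$. When $\ell$ is a gate, the active patterns of its parents determine $\sigma$.

Thus $p$ has either at most one free child, of equal $w_0$-weight, or two free children of half its $w_0$-weight. It has at most $N$ other children, each of $w_0$-weight at most $\theta\,w_0(p)$.

Each generation of descendants therefore has at most $1+N\theta$ times the $w_0$-weight of the preceding one. Since $(1+N\theta)^N\le2$, for every state $y$,

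$$\sum_{x\text{ descendant of }y}w_0(x)\le2(N+1)\,w_0(y)\le4N\,w_0(y).\tag{12}$$

*Accuracy.* As in Appendix A.3, the finished legal states have $w$-weight $R$, and the other legal states have $w$-weight $2s=R\epsilon/2$. A free child of a legal state is legal. Hence every illegal state descends from a non-free child of a legal state.

The legal states have $w_0$-weight $2s+1\le N$, so these children have $w_0$-weight at most $N^2\theta$. By (12), the illegal states have $w$-weight at most $4N^3\theta R=R\epsilon/2$. The state is therefore legal and finished with probability at least $1-\epsilon$. Given this event, the visible units have distribution $P$.

*Relaxation time.* For every non-root $y$ we have $w_0(y)\le\min(w(y),w(p(y)))$. By (12), Lemma 3 applies with $L=N$ and $K=4NR$. Hence

$$\tau\le8N^2R=O(s^3/\epsilon).$$

### B.2. Conversion to Two Hidden Layers

We subdivide each interaction by the classical decoration transformation (Fisher, 1959). Write the energy in spins $S_i=2x_i-1$. Replace each nonzero term $-J_{ij}S_iS_j$ by

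$$-\kappa_{ij}\,h_{ij}\big(S_i+\mathrm{sign}(J_{ij})\,S_j\big),\qquad\cosh(2\kappa_{ij})=e^{2|J_{ij}|},$$

where $h_{ij}\in\{-1,1\}$ is a new spin and $0\le\kappa_{ij}\le|J_{ij}|+1$. Summing over $h_{ij}$ gives a factor proportional to $e^{J_{ij}S_iS_j}$, so the marginal of $x$ is unchanged.

The new spins form the first hidden layer, and the old non-visible units form the second. In $\{0,1\}$ variables, this machine has $O(s)$ units, bounded degree and coefficients $O(\log(s/\epsilon))$.

It remains to compare the samplers; a general comparison of layerwise and single-site updates is given by Guo et al. (2018). Let $D_0=O(1)$ bound the degree of the machine of Appendix B.1. Given $x$, the new spins are independent. Flipping one unit of $x$ changes the conditional laws of at most $D_0$ of them, and each of those is uniform either before or after the flip. Any distribution on two points has overlap at least $1/2$ with the uniform one. Hence, for states $x,x'$ that differ in one unit,

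$$\sum_h\min\big(\pi(h\mid x),\pi(h\mid x')\big)\ge2^{-D_0}.\tag{13}$$

The layerwise chain $x\to h\to x'$ is reversible, has nonnegative spectrum, and has Dirichlet form $\mathbb E\,\mathrm{Var}(f(x)\mid h)$. For each unit $i$, the law of total variance and (13) give

$$
\begin{aligned}
\mathbb E\,\mathrm{Var}(f\mid h)&\ge\mathbb E\,\mathrm{Var}(f\mid h,x_{-i})\\
&\ge\frac12\sum_{\{x,x'\}}\sum_h\min\big(\pi(x,h),\pi(x',h)\big)\big(f(x)-f(x')\big)^2\\
&\ge2^{-D_0-1}\sum_{\{x,x'\}}g(x,x')\big(f(x)-f(x')\big)^2,
\end{aligned}
$$

where $x_{-i}$ denotes the other units of $x$ and the pairs differ in unit $i$. Averaging over $i$ bounds the layerwise relaxation time by $2^{D_0+1}N\tau=O(s^4/\epsilon)$.

Finally, the energy has $O(s)$ terms of magnitude $O(\log(s/\epsilon))$, so $\log(1/\min_x\pi(x))=O(s\log(s/\epsilon))$. Inequality (1) also holds for reversible discrete-time chains with nonnegative spectrum. It shows that $x$ is within $1/4$ of equilibrium after $O(s^5\epsilon^{-1}\log(s/\epsilon))$ rounds from any initial state. One more round gives the same bound for the joint state $(x,h)$. ∎
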